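# The coordinates of matching pursuit shrinkage in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dictionary; Matching pursuit; Shrinkage; Frame; Finite termination

## Abstract

In the matching pursuit shrinkage of Zeng and Malgouyres, the coordinate of an atom is the sum of the steps made along it. For odd shrinkage functions $\theta$, we determine which $l^p$ properties of these coordinates hold for all dictionaries. Without a threshold, none does. We construct two orthonormal bases of $l^2$, of arbitrarily small mutual coherence, on whose union every real sequence is the output for a dense set of data. In particular, matching pursuit can converge to a nonzero datum while all its coordinates converge to zero. On another frame, which depends on the prescribed sequence, an approximate form of this failure occurs for a sparse datum that basis pursuit recovers.

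With a threshold $\tau>0$ and exact selection of the best atom, the coordinates always lie in $l^p$, $0<p<1$, if and only if $\int_0^\tau\theta(\tau+e)^{p-1}de<\infty$. Under the same assumptions, the algorithm always stops if and only if $\theta(\tau+e)/e\to\infty$ as $e\to0^+$. A jump at the threshold is thus unnecessary for termination, but it is necessary for a uniform bound on the number of steps.

## 1. Introduction

### 1.1. Background on sparse expansions

Let $v$ be an element of a real Hilbert space $\mathcal H$, and let $\mathcal D=(\psi_i)_{i\in I}$ be a dictionary, that is, a countable family of unit vectors called atoms. A sparse approximation method returns numbers $(\lambda_i)_{i\in I}$ such that

$$v\approx\sum_{i\in I}\lambda_i\psi_i .$$

In coding and detection, these numbers are the result of interest: they are stored, thresholded, or read as evidence that an atom is present. A greedy method builds them by successive corrections and may return to an atom many times. Convergence of the approximation and convergence of the coordinates are therefore different questions. This paper studies the second.

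### 1.2. The algorithm and its coordinates

Table 1 recalls the matching pursuit shrinkage (MPS) of Zeng and Malgouyres [17]. It depends on a shrinkage function $\theta$ with threshold $\tau\ge0$, as defined in Section 2. The choice $\theta(t)=t$ gives the matching pursuit (MP) of [11].

**Table 1.** A run of the MPS with parameter $\alpha\in(0,1]$.

> Set $R_0=v$. For $n=0,1,\dots$
> 1. Pick $\gamma_n\in I$ such that $M_n=\langle R_n,\psi_{\gamma_n}\rangle$ satisfies $|M_n|\ge\alpha\sup_i|\langle R_n,\psi_i\rangle|$.
> 2. Set $s_n=\theta(M_n)$ and $R_{n+1}=R_n-s_n\psi_{\gamma_n}$. Stop if $s_n=0$.

The approximation and the coordinates are

$$u=\sum_{n\ge0}s_n\psi_{\gamma_n},\qquad \lambda_i=\sum_{n:\gamma_n=i}s_n .\tag{1}$$

We use the following results of [17] (Theorem 1 and Propositions 2–5).

- **(F1)** $\|R_n\|^2-\|R_{n+1}\|^2=s_n(2M_n-s_n)\ge s_n^2$.
- **(F2)** $R_n$ converges to some $R_\infty=v-u$, and $\sup_i|\langle R_\infty,\psi_i\rangle|\le\tau/\alpha$.
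- **(F3)** If $\tau>0$, then $\sum_n|s_n|\le\|v\|^2/\tau$.
- **(F4)** If $\theta$ is a gap function, a run has at most $C_\theta\|v\|^2$ nonzero steps.

The $l^1$ and $l^0$ bounds pass from the steps to the coordinates. We ask whether the $l^2$ bound in (F1) does too, and whether the identity

$$u=\sum_{i\in I}\lambda_i\psi_i\tag{2}$$

holds whenever the series involved converge, as written in [17, Section 1.2]. We also ask when (F3) can be improved and whether the gap in (F4) is needed.

### 1.3. Other results on greedy expansions

Most of the theory concerns the residual. A recent account of convergence criteria is given in [13]. DeVore and Temlyakov [3] showed that the MP can converge slowly on a combination of two atoms; see also the examples of [2]. Livshitz and Temlyakov [10] obtained slower rates, and Klusowski and Siegel [9] found the sharp exponent. In the example of [9], the coordinates of a two-sparse datum are not in $l^1$. However, no atom is selected twice, so the coordinates are in $l^2$ and satisfy (2).

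For sufficiently sparse data in an incoherent dictionary, only correct atoms are selected [6,14]. Vogt [15] showed, in finite dimension, that a nullspace condition sufficient for basis pursuit does not guarantee recovery by $L_2$-boosting.

With soft thresholding and $\alpha=1$, the MPS is the relaxation method [1,12] for the inequalities $|\langle R,\psi_i\rangle|\le\tau$. Their solution set has an interior point, so the steps decay geometrically [8]. This case of our $l^p$ bound is therefore classical. For finitely many inequalities with an interior solution, reflections terminate [12], as do relaxations sufficiently close to reflections [5]. We will see that for infinite dictionaries no finite slope at the threshold guarantees termination.

### 1.4. Notations

We write $\|g\|_{\mathcal D}=\sup_i|\langle g,\psi_i\rangle|$. The coherence of $\mathcal D$ is $\sup_{i\ne j}|\langle\psi_i,\psi_j\rangle|$. The dictionary is a frame with bounds $A,B>0$ if $A\|g\|^2\le\sum_i\langle g,\psi_i\rangle^2\le B\|g\|^2$ for all $g$.

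A *run* is any sequence obeying Table 1 until it stops, or forever. After a stop we keep $R_n$ constant and set $s_n=0$. For $\alpha=1$, a run requires the suprema to be attained, which is automatic for frames. The coordinates after $n$ steps are

$$\lambda^n_i=\sum_{l<n:\gamma_l=i}s_l .$$

A property holds *always* if it holds for every Hilbert space, dictionary, datum and run, with $\theta$ and $\alpha$ fixed.

### 1.5. Overview

Section 2 introduces the classes of shrinkage functions. Section 3 shows that, without a threshold, the coordinates can be arbitrary on a union of two orthonormal bases. Section 4 treats a sparse datum. Sections 5 and 6 give the criteria for $l^p$ and $l^0$, and Section 7 lists open questions. Together with (F3) and (F4), the results give Table 2.

**Table 2.** Necessary and sufficient conditions on an odd shrinkage function.

| Property required to hold always | $\alpha=1$ | $\alpha<1$ |
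|---|---|---|
| $\lambda$ exists and satisfies (2) | $\tau>0$ | $\tau>0$ |
| $\lambda\in l^p$, for a given $1\le p\le\infty$ | $\tau>0$ | $\tau>0$ |
| $\lambda\in l^p$, for a given $0<p<1$ | $\tau>0$ and $\int_0^\tau\theta(\tau+e)^{p-1}de<\infty$ | gap |
| $\lambda$ has finite support | steep | gap |
| Number of steps uniformly bounded for bounded data | gap | gap |

## 2. Classes of shrinkage functions

### 2.1. Definitions

**Definition 1.** In this paper, a *shrinkage function* is an odd, non-decreasing function $\theta:\mathbb R\to\mathbb R$, not identically zero, with $|\theta(t)|\le|t|$. Its *threshold* and its *profile* are

$$\tau=\sup\{t\ge0:\theta(t)=0\},\qquad \omega(e)=\theta(\tau+e)\quad(e>0).$$

The profile is positive and non-decreasing. Oddness is not assumed in [17], but all the functions listed in its Section 2.2 are odd.

**Definition 2.** A shrinkage function is

- a *thresholding function* if $\tau>0$;
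- *steep* if $\omega(e)/e\to\infty$ as $e\to0^+$;
- a *gap function* if $\omega(0^+)>0$.

For odd functions, the first and third notions agree with those of [17]. Gap functions are steep, and steep functions are thresholding functions.

### 2.2. Examples

1. The functions $\theta(t)=\kappa t$, $0<\kappa\le1$, have no threshold.
2. The soft, firm and garrote functions have $\tau>0$ and $\omega(e)\sim\kappa e$ for some $0<\kappa<\infty$. They are not steep.
3. Hard thresholding is a gap function.
4. For $r,\tau>0$, let $\theta_r(t)=\operatorname{sgn}(t)\min\{|t|,(|t|-\tau)_+^r\}$. This function is continuous, so it has no gap. It is steep exactly when $r<1$.

## 3. Arbitrary coordinates for non-thresholding functions

In this section a single dictionary serves for all shrinkage functions, all values of $\alpha$ and all prescribed outputs.

**Theorem 1.** *For every $\mu>0$ there is a dictionary $(\psi_i)_{i\in\mathbb N}$ of $l^2$, of coherence at most $\mu$, which is the union of two orthonormal bases and has the following properties.*

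1. *Let $\lambda^*\in\mathbb R^{\mathbb N}$. There is a dense set of data $v$ such that, for every $\alpha\in(0,1]$, every $\theta$ with $\tau=0$ and every run,*
$$u=v\qquad\text{and}\qquad\lambda_i=\lambda_i^*\quad\text{for all }i.$$
*For the same data and fixed $\alpha$ and $i$, the coordinate $\lambda_i$ obtained with a thresholding function tends to $\lambda_i^*$ as $\tau\to0$, uniformly over $\theta$ and the run.*
2. *There is a dense $G_\delta$ set of data such that, for every $\alpha\in(0,1]$, every $\theta$ with $\tau=0$ and every run, $(\lambda^n)_n$ is dense in $\mathbb R^{\mathbb N}$ for the product topology. For these data, no coordinate exists.*

The dictionary forces the algorithm to nearly finish with one finite set of atoms before it uses the next. It also lets a very small change of the datum move one least-squares coordinate by a fixed amount.

Fix a sequence $(i_k)_{k\ge1}$, with $0\le i_k<k$, that takes every value of $\mathbb N$ infinitely often.

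**Lemma 1.** *For every $\mu>0$ there is a union $(\psi_i)_{i\in\mathbb N}$ of two orthonormal bases of $l^2$, of coherence at most $\mu$, with the following structure.*

*There are finite sets $I_0\subset I_1\subset\cdots$, with $\{0,\dots,k\}\subset I_k$, such that $(\psi_i)_{i\in I_k}$ is a basis of its span $V_k$. Let $P_k$ be the orthogonal projection onto $V_k$, and let $\xi^k(g)$ be the coordinates of $P_kg$ in this basis, extended by zero. There are constants $L_k\ge1$ with*

$$\|P_kg\|\le\|\xi^k(g)\|_1\le L_k\|g\|_{\mathcal D}.\tag{3}$$

*For $k\ge1$ put $\varepsilon_k=2^{-k}/L_{k-1}$. Put $\varepsilon_{k,j}=\varepsilon_k$ for $j\ne i_k$, and $\varepsilon_{k,i_k}=\varepsilon_k^2$. There are orthonormal vectors $(w_{k,j})_{j\in I_{k-1}}$, spanning a subspace $W_k$ of $V_k\ominus V_{k-1}$, such that*

$$\xi^k_j(g)=\xi^{k-1}_j(g)+\varepsilon_{k,j}^{-1}\langle g,w_{k,j}\rangle\qquad(j\in I_{k-1}).\tag{4}$$

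*Finally, there is a non-increasing sequence $0<\eta_k\le\varepsilon_k^3$ such that*

$$|\langle g,\psi_i\rangle|\le\eta_k\|g\|\qquad(g\in V_{k-1}\oplus W_k,\ i\in I_k\setminus I_{k-1}).\tag{5}$$

**Proof.** See Appendix A. □

For a run on this dictionary, let $n_k$ be the first index with $\gamma_{n_k}\notin I_{k-1}$, and let $n_k=\infty$ if there is none. In the latter case, $\lambda^n$ converges by (F2) and linear independence. We denote its limit by $\lambda^\infty$.

**Lemma 2.** *Let $v\in V_{k-1}\oplus\bigoplus_{l\ge k}W_l$ and $C=(\|v\|+3)/\alpha$. Consider a run on a datum $v'$ with $\|v'-v\|\le\eta_k$. If $n_k<\infty$, or if $\tau\le\eta_k$, then $\|R_{n_k}\|_{\mathcal D}\le C\eta_k$.*

**Proof.** If $n_k=\infty$, use (F2). Otherwise put $g=R_{n_k}-v'+v$. Then $g\in v+V_{k-1}$, and $\|g\|\le\|v\|+2$ by (F1). The index selected at time $n_k$ belongs to $I_l\setminus I_{l-1}$ for some $l\ge k$, and $P_lg\in V_{l-1}\oplus W_l$. Hence (5) gives

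$$\alpha\|R_{n_k}\|_{\mathcal D}\le|M_{n_k}|\le\eta_l\|g\|+\eta_k\le(\|v\|+3)\eta_k .\qquad\square$$

**Proof of Theorem 1.** *The data.* Take $K\ge0$ and $f\in V_K$, and set

$$v=f+\sum_{k>K}a_k\varepsilon_k^2\,w_{k,i_k},\tag{6}$$

where $a_k$ is the point of $[-1,1]$ closest to $\lambda^*_{i_k}-\xi^{k-1}_{i_k}(v)$. This is a valid recursion, because $\xi^{k-1}(v)$ depends only on $f$ and the earlier $a_l$. Since $\|v-f\|\le4^{-K}$, these data are dense.

By (4), passing from $\xi^{k-1}(v)$ to $\xi^k(v)$ adds $a_k$ to entry $i_k$ and leaves the other entries in $I_{k-1}$ unchanged. Every index occurs infinitely often as $i_k$. Thus, for each $j$, we have $\xi_j^k(v)=\lambda_j^*$ for all large $k$.

*Item 1.* Fix $j$. Take any $k>K$ so large that $j\in I_{k-1}$ and $\xi^l_j(v)=\lambda_j^*$ for all $l\ge k-1$. Then

$$a_l=0\quad\text{whenever }l\ge k\text{ and }i_l=j.\tag{7}$$

Consider a run on $v$ with $\tau\le\eta_k$. If $n_k=\infty$, then (3) and Lemma 2 give

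$$|\lambda_j-\lambda_j^*|=|\xi_j^{k-1}(R_\infty)|\le CL_{k-1}\eta_k\le C2^{-k}.$$

Otherwise, every integer $n\ge n_k$ satisfies $n_l\le n\le n_{l+1}$ for some $l\ge k$. Since $R_{n_l}\in v+V_{l-1}$,

$$P_lR_{n_l}=P_{l-1}R_{n_l}+a_l\varepsilon_l^2w_{l,i_l}.$$

Up to time $n_{l+1}$, the component of the residual orthogonal to $V_l$ is constant. So (F1), (3) and Lemma 2 yield

$$\|P_lR_n\|\le\|P_lR_{n_l}\|\le CL_{l-1}\eta_l+|a_l|\varepsilon_l^2\le\varepsilon_l^2\,(C2^{-l}+|a_l|).$$

We have $\lambda^n=\xi^l(v)-\xi^l(P_lR_n)$. By (3) and (4), the functional $\xi^l_j$ has norm at most $L_{l-1}+\varepsilon_{l,j}^{-1}\le2\varepsilon_{l,j}^{-1}$. Therefore

$$|\lambda^n_j-\lambda_j^*|\le2\varepsilon_{l,j}^{-1}\varepsilon_l^2\,(C2^{-l}+|a_l|)\le2^{1-l}(C+1).$$

The last inequality uses $\varepsilon_l\le2^{-l}$ when $i_l\neq j$, and (7) when $i_l=j$. In all cases,

$$\tau\le\eta_k\quad\Longrightarrow\quad\limsup_{n\to\infty}|\lambda_j^n-\lambda_j^*|\le2^{1-k}(C+1).$$

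Letting $k\to\infty$ proves both statements about the coordinates. If $\tau=0$, then (F2) and completeness of the dictionary give $u=v$.

*Item 2.* Fix $\alpha$ and a nonempty open set $O\subset\mathbb R^{\mathbb N}$. Let $G(O,\alpha)$ be the set of data for which every run with $\tau=0$ has some $\lambda^n\in O$.

Choose $\lambda^*\in O$ and $v$ as in (6). If $k>K$ and $\|v'-v\|\le\eta_k$, then every such run on $v'$ satisfies

$$\|\lambda^{n_k}-\xi^{k-1}(v)\|_1=\|\xi^{k-1}(v'-v-R_{n_k})\|_1\le(1+C)2^{-k}.$$

Since $\xi^{k-1}(v)\to\lambda^*$ entrywise, there is a $k$ for which this forces $\lambda^{n_k}\in O$. If $n_k=\infty$, it follows that $\lambda^n\in O$ for large $n$. Thus every datum (6) is an interior point of $G(O,\alpha)$, and this interior is dense.

Intersect these interiors over a countable base of nonempty open sets $O$ and over $\alpha=1,\frac12,\frac13,\dots$. A run for one value of $\alpha$ is also a run for every smaller value, so Baire's theorem finishes the proof. □

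**Remark 1.** With $\lambda^*=0$ and $v\ne0$, every series in (1) and (2) converges, but (2) is false. With $\lambda_i^*=i$, the coordinates are unbounded although the dictionary is a tight frame. Neither example contradicts (F1)–(F4).

**Remark 2.** If the atoms have a biorthogonal system $(\psi_i^*)$, then $\lambda_i=\langle u,\psi_i^*\rangle$. Some redundancy is thus necessary, although every finite subfamily of our dictionary is linearly independent. The category argument in item 2 is the usual one for universal series [7].

## 4. The case of a sparse datum

The data above need not be sparse. We now give a sparse example on a frame whose bounds are arbitrarily close to those of an orthonormal basis. Diverting the MP with auxiliary atoms is an idea found in [2,3]. The recursion (9) below follows the pattern of Wilkinson's example of growth in Gaussian elimination [16].

**Theorem 2.** *Let $\alpha\in(0,1]$, $0<\varepsilon\le\alpha/15$ and $m=\lceil4/\varepsilon\rceil+1$. Let $(\lambda_j^*)_{j\ge1}$ be any real sequence. There is a dictionary of $l^2$ which is a frame with bounds $1-\varepsilon$ and $1+\varepsilon$, indexed by a disjoint union $B_0\cup\{1,2,\dots\}\cup E$ with $\#B_0=m$, such that*

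$$v=\frac1m\sum_{i\in B_0}\psi_i\tag{8}$$

*is nonzero and has the following properties.*

1. *Expansion (8) is the unique expansion of $v$ of minimal $l^1$ norm.*
2. *For every shrinkage function and every run with parameter $\alpha$, $\sum_{n:\gamma_n\in B_0}|s_n|\le\varepsilon/m$.*
3. *If moreover $\tau=0$, then $u=v$ and all coordinates exist. For some $b\in[-\varepsilon,\varepsilon]$ depending on the run,*
$$\lambda_i=b/m\ \ (i\in B_0),\qquad\lambda_j=(1-b)\lambda_j^*\ \ (j\ge1),\qquad\lambda_i=0\ \ (i\in E).$$

**Proof.** The notation of Section 3 is not used here. Put $\beta=\varepsilon/4\le\alpha/60$, $q=1+\beta$ and $t_k=\beta q^{k-1}$. For $k\ge1$ let $B_k=\{(k-1)m+1,\dots,km\}$, and for $k\ge0$ let $J_k=B_0\cup\dots\cup B_k$. A small number $0<\delta\le\beta^2$ will be fixed in Step 2.

*Step 1: reference coordinates.* Set $\Lambda^1=(t_1/m)\mathbf 1_{B_1}$. For $k\ge2$, let $i_k$ be the smallest $j\in\{1,\dots,(k-1)m\}$ with $\Lambda_j^{k-1}\ne\lambda_j^*$, or $(k-1)m$ if there is none. Let $a_k$ be the point of $[-\delta,\delta]$ closest to $\lambda^*_{i_k}-\Lambda^{k-1}_{i_k}$, and set

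$$\Lambda^k=\Lambda^{k-1}+(t_k/m)\mathbf 1_{B_k}+a_k\mathbf 1_{\{i_k\}},\qquad\nu_k=a_k/t_k .$$

Then $|\nu_k|\le\beta$. By induction on $j$, each $\Lambda^k_j$ eventually equals $\lambda^*_j$. In particular $i_k\to\infty$. For $k=1$, terms involving $i_k$ are omitted throughout.

*Step 2: the atoms.* Let $\mathcal H=\bigoplus_{k\ge0}Z_k\oplus\bigoplus_{k\ge1}W_k$.

The space $Z_k$ has dimension $m-1$. Let $(z_i)_{i\in B_k}$ be the unit vertices of a regular simplex centred at its origin. They have sum zero and mutual inner products $-1/(m-1)$. They form a tight frame of $Z_k$ with bound $m/(m-1)\le1+\beta$.

We will choose positive scales with $\sigma_1\le\delta$ and $\sigma_{k+1}\le\sigma_k/2$. The space $W_k$ has a finite dimension $d_k\ge(\beta\sigma_k)^{-2}$. Choose an orthonormal basis of each $W_k$. These vectors are the atoms indexed by $E$. Let $h_k\in W_k$ have all its coordinates equal to $\sigma_k/\sqrt{d_k}$, so that $\|h_k\|=\sigma_k$. Put

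$$r_k=\beta\sum_{l>k}h_l,\qquad p_k=h_k-r_k .$$

Then $\|r_k\|\le2\beta\sigma_{k+1}$, $\|p_k\|\le2\sigma_k$, and

$$r_{k-1}=\beta h_k+r_k=\beta p_k+qr_k .\tag{9}$$

Define successively $g_0=r_0$, $g_k=p_k-\nu_k\psi_{i_k}$, and

$$\psi_i=c_kz_i+g_k\quad(i\in B_k),\qquad c_k=\sqrt{1-\|g_k\|^2}.$$

We have $g_k\perp Z_k$, $\|g_0\|\le\delta$ and $\|g_k\|\le\delta(2^{2-k}+1/t_k)$. For $\delta$ small enough, depending only on $\varepsilon$, these atoms are therefore well defined unit vectors and

$$\sum_{i\notin E}\|\psi_i-z_i\|^2\le4m\sum_{k\ge0}\|g_k\|^2\le\beta^2.\tag{10}$$

So the dictionary is a frame with bounds $(1-\beta)^2\ge1-\varepsilon$ and $(\sqrt{1+\beta}+\beta)^2\le1+\varepsilon$.

The mean of the atoms of $B_k$ is $g_k$. Thus $v=r_0\neq0$ and $\|v\|\le1$, and (9) gives

$$v=\sum_j\Lambda_j^k\psi_j+q^kr_k .\tag{11}$$

*Step 3: the scales.* Let $P_k$ be the orthogonal projection onto

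$$X_k=Z_0\oplus\dots\oplus Z_k\oplus\operatorname{span}(h_1,\dots,h_k).$$

An induction over the blocks gives

$$\psi_i=P_k\psi_i+\kappa_ir_k,\qquad|\kappa_i|\le2\qquad(i\in J_k).\tag{12}$$

Fix $o\in B_0$. The vectors $P_k\psi_i$, $i\in J_k\setminus\{o\}$, span $X_k$. Indeed, their span contains $P_kp_1,\dots,P_kp_k$, hence $h_1,\dots,h_k$. Differences within blocks give $Z_1,\dots,Z_k$, and the $m-1$ remaining vectors then give $Z_0$. Their number is $\dim X_k$, so they form a basis.

Choose $L_k\ge1$ so that the coordinates $\zeta$ of any $x\in X_k$ in this basis satisfy

$$\|x\|\le\|\zeta\|_1\le L_k\max_{i\in J_k}|\langle x,\psi_i\rangle|.\tag{13}$$

The basis depends on the scales after $\sigma_k$ only through $(c_0,\dots,c_k)\in[\frac12,1]^{k+1}$, and it is a basis for every point of this cube. By compactness, $L_k$ can be chosen before $\sigma_{k+1}$. We choose the scales successively so that

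$$\frac{16L_{k-1}^2\sigma_k}{\alpha\beta}\le2^{-k}\frac\varepsilon m.\tag{14}$$

*Step 4: the atoms that can be selected.* Consider a run and write $N=\|R_n\|_{\mathcal D}$. We have $|\langle R_n,r_0\rangle|\le N$ and $|\langle R_n,p_k\rangle|\le2N$. By (9) and induction, $|\langle R_n,r_k\rangle|\le2N$. Hence

$$|\langle R_n,h_k\rangle|\le4N\qquad\text{for all }k.\tag{15}$$

Until a step is made along an atom of $E$, the component of $R_n$ in $W_k$ is a multiple of $h_k$. Its correlation with an atom of $W_k$ is then at most $4N/(\sigma_k\sqrt{d_k})\le4\beta N$. Since $4\beta<\alpha$, no nonzero step is ever made along an atom of $E$.

Put $\ell_k=\sigma_{k+1}/\beta$. Let $n_k$ be the first $n$ with $\|R_n\|_{\mathcal D}<\ell_k$, or $\infty$ if there is none. Then $n_0=0$.

Before time $n_k$, only atoms of $J_k$ are selected. Indeed, suppose this holds before some time $n<n_k$. For $l>k$ and $i\in B_l$ we then have $R_n\perp Z_l$, and

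$$|\langle R_n,\psi_i\rangle|\le\|p_l\|+|\nu_l|N\le2\sigma_{k+1}+\beta N\le3\beta N<\alpha N .$$

*Step 5: among the earlier atoms, only $\psi_{i_k}$ moves appreciably.* We claim that

$$\sum_{\substack{n_{k-1}\le n<n_k\\ \gamma_n\in J_{k-1}\setminus\{i_k\}}}|s_n|\le2^{-k}\frac\varepsilon m.\tag{16}$$

Write $P=P_{k-1}$. Let $Q$ be the orthogonal projection onto $X_{k-1}\cap\psi_{i_k}^\perp$, with $Q=P$ if $k=1$. It annihilates $\psi_{i_k}$ and every atom of $B_k$. Steps along these atoms therefore leave $QR_n$ unchanged.

Let $n_{k-1}\le n<n_k$, so that $\sigma_{k+1}\le\beta N$. By (9) and (15),

$$|\langle R_n,r_{k-1}\rangle|\le4\beta N+\|r_k\|\le5\beta N.$$

Thus (12) and (13) give

$$|\langle R_n,\psi_i-P\psi_i\rangle|\le10\beta N\quad(i\in J_{k-1}),\qquad\|QR_n\|\le\|PR_n\|\le2L_{k-1}N.\tag{17}$$

Suppose that $i=\gamma_n\in J_{k-1}\setminus\{i_k\}$. By (10), $|\langle P\psi_i,P\psi_{i_k}\rangle|\le3\beta$ and $\|P\psi_{i_k}\|\ge1-\beta$. Hence $Q\psi_i=P\psi_i-\rho P\psi_{i_k}$ with $|\rho|\le4\beta$. It follows that

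$$|\langle R_n,Q\psi_i\rangle-M_n|\le10\beta N+4\beta(1+10\beta)N\le15\beta N\le|M_n|/4.$$

The step $s_n$ has the sign of $M_n$, and $|s_n|\le|M_n|$. Therefore

$$\|QR_n\|^2-\|QR_{n+1}\|^2\ge\tfrac32|s_n||M_n|-s_n^2\ge\tfrac\alpha2|s_n|N .$$

With (17), this gives $\|QR_n\|-\|QR_{n+1}\|\ge\alpha|s_n|/(8L_{k-1})$. If the time interval is nonempty, (17) also gives $\|QR_{n_{k-1}}\|\le2L_{k-1}\ell_{k-1}$. Summing and using (14) proves (16).

Every nonzero step lies in one of the intervals $[n_{k-1},n_k)$, and $i_k\notin B_0$. So (16) implies item 2.

*Step 6: the limit.* Let $\tau=0$. Then $R_n\to0$ by (F2), so $u=v$ and every $n_k$ is finite. Since $i_k\to\infty$, (16) shows that each coordinate series converges absolutely.

Put $b_k=m\lambda_o^{n_k}$. It tends to some $b$ with $|b|\le\varepsilon$. The vector

$$\zeta=(b_k/m)\mathbf 1_{B_0}+(1-b_k)\Lambda^k-\lambda^{n_k}$$

is supported in $J_k\setminus\{o\}$. By (8) and (11), $\sum_i\zeta_iP_k\psi_i=P_kR_{n_k}$. Hence (12), (13) and (14) give

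$$\|\zeta\|_1\le L_k(\ell_k+2\|r_k\|)\le2L_k\ell_k\longrightarrow0 .$$

This proves item 3.

*Step 7: basis pursuit.* We use a dual certificate, as in [4]. Choose $K$ with $q^{1-K}\le\beta/4$. Let $y\in\operatorname{span}(h_1,\dots,h_K)$ satisfy $\langle y,h_k\rangle=q^{-k}$ for $k<K$, and $\langle y,h_K\rangle=q^{1-K}/\beta$.

Then $\langle y,r_k\rangle=q^{-k}$ for $k<K$. Also $\langle y,p_k\rangle=0$ for $k\ne K$, and $|\langle y,p_K\rangle|\le1/4$. Thus $\langle y,\psi_i\rangle=1$ on $B_0$. By induction, $|\langle y,\psi_j\rangle|\le1/2$ for $j\ge1$. On $E$ we have $|\langle y,\psi_i\rangle|\le\beta$.

Every absolutely summable expansion of $v$ therefore has $l^1$ norm at least $\langle y,v\rangle=1$. Equality requires its support to lie in $B_0$. The atoms of $B_0$ are linearly independent, so item 1 follows. □

**Remark 3.** For fixed $\alpha$, the order $1/\varepsilon$ of the sparsity is optimal, by the exact recovery argument of [6,14]. An upper frame bound $1+\varepsilon$ forces the coherence to be at most $\varepsilon$. Suppose that $R=\sum_{i\in S}x_i\psi_i\neq0$ with $\#S\le\alpha/(2\varepsilon)$. Some atom of $S$ has correlation above $\|x\|_\infty/2$ with $R$, while all atoms outside $S$ have correlation at most $\alpha\|x\|_\infty/2$. Only atoms of $S$ are then selected, and for $\tau=0$ the true coordinates are recovered.

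## 5. $l^p$ bounds specific to thresholding functions

From now on $\tau>0$. For a run we put

$$e_n=|M_n|-\tau,\qquad T_n=\sum_{k\ge n}|s_k|.$$

By (F3), $T_n\to0$. The first lemma bounds the remaining length $T_n$ by the current excess $e_n$. It makes no assumption on the profile, so the steps may overshoot by more than a reflection.

**Lemma 3.** *Let $\theta$ be a thresholding function and $\alpha=1$. Every run that does not stop satisfies $\|R_\infty\|\ge\tau$ and*

$$\liminf_{n\to\infty}\frac{e_n}{T_n}\ge\frac{\tau^2}{\|R_\infty\|^2}.$$

**Proof.** Put $\phi_k=\operatorname{sgn}(M_k)\psi_{\gamma_k}$. Let $C_n$ be the closed convex hull of $\{\phi_k:k\ge n\}$, and let $a_n$ be its point of least norm. Then $\langle a_n,x\rangle\ge\|a_n\|^2$ for all $x\in C_n$. In particular,

$$\|a_l-a_n\|^2\le\|a_l\|^2-\|a_n\|^2\qquad(l\ge n).$$

The norms $\|a_n\|$ are non-decreasing and at most $1$. Hence $a_n$ converges to some $a\in\bigcap_nC_n$.

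For $k\ge n$ we have $\langle R_\infty,\phi_k\rangle\ge|M_k|-T_k\ge\tau-T_n$. It follows that $\langle R_\infty,a\rangle\ge\tau$. So $\|R_\infty\|\ge\tau$ and $\|a\|\ge\tau/\|R_\infty\|$. Finally, since $\alpha=1$ and $a\in C_0$,

$$\tau+e_n=\|R_n\|_{\mathcal D}\ge\langle R_n,a\rangle=\langle R_\infty,a\rangle+\sum_{k\ge n}|s_k|\langle\phi_k,a\rangle\ge\tau+T_n\bigl(\|a_n\|^2-\|a-a_n\|\bigr).$$

Subtract $\tau$, divide by $T_n$ and let $n\to\infty$. □

The second lemma provides the examples. Let $f,f_0,f_1,\dots$ be orthonormal.

**Lemma 4.** *Let $\theta$ be a thresholding function and $0<\mu<1$. Let $(e_n)_{n\ge0}$ be a sequence in $(0,\tau]$ such that*

$$e_{n+1}\le e_n-\mu\,\omega(e_n),\quad\text{with equality whenever }\omega(e_n)<e_n.\tag{18}$$

*For the dictionary $\psi_k=\sqrt\mu\,f+\sqrt{1-\mu}\,f_k$, there are a datum and a run with $\alpha=1$ such that $\gamma_n=n$, $\lambda_n=s_n=\omega(e_n)$ and $e_n\le T_n$ for all $n$. If (18) is always an equality, the datum has norm $(\tau+e_0)/\sqrt\mu$.*

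**Proof.** Put $s_n=\omega(e_n)$. By (18), this sequence is non-increasing and summable, so $e_n\to0$. The numbers $d_n=e_n-\mu T_n$ are non-increasing and tend to $0$. We claim that

$$0\le d_k<(1-\mu)s_k .\tag{19}$$

If $s_n<e_n$ for all $n\ge k$, then $d_k=0$. Otherwise let $n\ge k$ be the first index with $s_n\ge e_n$. Then

$$d_k=d_n<e_n-\mu s_n\le(1-\mu)s_n\le(1-\mu)s_k.$$

This proves (19), which also gives $e_k\le T_k$. Now define

$$v=\frac{\tau+\mu T_0}{\sqrt\mu}\,f+\sum_{k\ge0}\frac{d_k}{\sqrt{1-\mu}}\,f_k,\qquad R_n=v-\sum_{l<n}s_l\psi_l .$$

Then

$$\langle R_n,\psi_k\rangle=\begin{cases}\tau+\mu T_n+d_k,&k\ge n,\\ \tau+\mu T_n+d_k-(1-\mu)s_k,&k<n.\end{cases}$$

All these numbers are at most $\tau+e_n$, with equality for $k=n$. They are at least $\tau-s_0\ge-\tau$. Thus $\gamma_n=n$ is an admissible choice, and its step is $s_n$. □

**Theorem 3.** *Let $\theta$ be a thresholding function, $\alpha=1$ and $0<p<1$. The following are equivalent.*

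1. *We always have $\sum_n|s_n|^p<\infty$.*
2. *We always have $\sum_i|\lambda_i|^p<\infty$.*
3. $\int_0^\tau\omega(e)^{p-1}\,de<\infty$.

**Proof.** Item 1 implies item 2 because $t\mapsto t^p$ is subadditive.

Assume item 3 and consider a run that does not stop. By Lemma 3, there is $c>0$ with $e_n\ge cT_n$ for large $n$. Then $|s_n|\ge\omega(ct)$ for $0<t\le T_n$. Since $p<1$,

$$|s_n|^p=(T_n-T_{n+1})\,|s_n|^{p-1}\le\int_{T_{n+1}}^{T_n}\omega(ct)^{p-1}\,dt .$$

Summing gives item 1.

Assume now that the integral diverges. Then $B=\{e\in(0,\tau]:\omega(e)<e\}$ accumulates at $0$. Take $\mu=1/4$ and $e_0\in B$, and continue as follows.

- If $e_n\in B$, set $e_{n+1}=e_n-\omega(e_n)/4$. This exceeds $3e_n/4$.
- Otherwise, choose $e_{n+1}\in B\cap(0,e_n/2]$ at least half as large as the supremum of this set.

In the second case $e_{n-1}\in B$, so $\omega(e_n)<e_{n-1}<4e_n/3$. Hence (18) holds in both cases. Consider the run given by Lemma 4, and define $s(t)=s_n$ for $T_{n+1}<t\le T_n$.

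Let $B'=\{x\in(0,e_0]:\omega(x)<x/2\}$. For $x\in B'$, let $n$ be the first index with $e_n\le x$. Since $x/2\in B$, both rules give $e_n\ge x/4$. Thus $T_n\ge x/4$, and $s(x/4)\le s_n\le\omega(x)$. Consequently

$$\sum_n\lambda_n^p=\int_0^{T_0}s(t)^{p-1}dt\ge\frac14\int_{B'}\omega(x)^{p-1}dx .$$

On $(0,e_0]\setminus B'$, the function $\omega(x)^{p-1}$ is at most $(x/2)^{p-1}$, which is integrable. So the last integral diverges and item 2 fails. □

**Remark 4.** For the function $\theta_r$ of Section 2.2 with $r>1$, and for $\alpha=1$, the coordinates are always in $l^p$ exactly when $p>1-1/r$.

Exact selection is essential in Theorem 3.

**Proposition 1.** *Let $\theta$ be a thresholding function without gap, and let $\alpha<1$. There are a dictionary of $\mathbb R^3$, a datum and a run whose coordinates belong to no $l^p$ with $p<1$.*

**Proof.** Take $\|v\|=\tau/\alpha$ and $\eta=(\|v\|-\tau)/3$. For $j\ge1$ choose $x_j\in(0,\eta]$ with $\omega(x_j)\le\eta2^{-j^2}$. Form $(e_n)$ by repeating $x_j$ exactly $\lfloor\eta2^{-j}/\omega(x_j)\rfloor$ times, and put $s_n=\omega(e_n)$. Then $\sum_ns_n\le\eta$, whereas for $0<p<1$

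$$\sum_ns_n^p\ge\sum_j\eta2^{-j-1}(\eta2^{-j^2})^{p-1}=\infty.$$

Construct the atoms successively. We have $\|R_n\|\ge\|v\|-\eta>\tau+e_n$, so the unit vectors having inner product $\tau+e_n$ with $R_n$ form a circle. Choose $\psi_n$ on this circle, distinct from the earlier atoms, and set $R_{n+1}=R_n-s_n\psi_n$. The selection $\gamma_n=n$ is admissible because $\alpha\|R_n\|_{\mathcal D}\le\alpha\|v\|=\tau$. Thus $\lambda_n=s_n$. □

## 6. $l^0$ bounds specific to steep and gap functions

Statement (F4) contains two conclusions, termination and a uniform bound. They correspond to different classes of functions.

**Theorem 4.** *Let $\theta$ be a thresholding function and $\alpha=1$.*

1. *If $\theta$ is steep, every run stops. If it is not steep, some run has infinitely many nonzero coordinates.*
2. *If $\theta$ is steep but has no gap, there is a dictionary on which runs with $\|v\|\le3\tau$ select arbitrarily many distinct atoms.*

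**Proof.** *Item 1.* Let $\kappa=\liminf_{e\to0^+}\omega(e)/e$. In a run that does not stop, Lemma 3 gives $e_n>0$ for large $n$. For these $n$ we have $\omega(e_n)=|s_n|\le T_n$, so $e_n\to0$. Lemma 3 then yields

$$\max(1,\kappa)\le\|R_\infty\|^2/\tau^2<\|v\|^2/\tau^2 .\tag{20}$$

This is impossible when $\kappa=\infty$.

If $\kappa<\infty$, choose $0<\mu\le1/2$ with $\mu\kappa<1$. The set $G=\{e\in(0,\tau]:\mu\omega(e)<e\}$ accumulates at $0$. Start from $e_0\in G$, and continue as follows.

- If $\omega(e_n)\ge e_n$, choose any $e_{n+1}\in G$ with $e_{n+1}\le e_n-\mu\omega(e_n)$.
- Otherwise, set $e_{n+1}=e_n-\mu\omega(e_n)$. Then $\mu\omega(e_{n+1})<e_n/2<e_{n+1}$, so $e_{n+1}\in G$.

This sequence satisfies (18). Lemma 4 gives a run in which every coordinate is positive.

*Item 2.* Choose $0<\delta\le\tau$ with $40e\le\omega(e)\le\tau/2$ on $(0,\delta]$. For $0<e_0\le\delta$, let

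$$\psi_k=\frac{f+\sqrt2\,(f_k-f_{k+1})}{\sqrt5}\quad(k\ge0),\qquad v=\sqrt5\,\tau f+\sqrt{5/2}\;e_0f_0 .$$

Then $\|v\|\le3\tau$. Consecutive atoms have inner product $-1/5$, and other distinct atoms have inner product $1/5$. Write $D_k(n)=\langle R_n,\psi_k\rangle-\tau$. We have $D_0(0)=e_0$ and $D_k(0)=0$ for $k\ge1$, so $\gamma_0=0$.

We show by induction that $\gamma_n=n$ and $s_n\ge4s_{n-1}$ as long as the excesses remain at most $\delta$. Suppose this holds before time $n\ge1$, and set $s_{-1}=0$. Then

$$D_n(n)=\frac15\Bigl(s_{n-1}-\sum_{l\le n-2}s_l\Bigr)\ge\frac{s_{n-1}}5-\frac{4s_{n-2}}{15}\ge\frac{s_{n-1}}{10}.$$

The other atoms satisfy:

- $D_k(n)<0$ for $k>n$;
- $D_{n-1}(n)=e_{n-1}-s_{n-1}<0$;
- $D_{n-2}(n)=e_{n-2}-s_{n-2}+s_{n-1}/5<D_n(n)$, if $n\ge2$;
- $D_k(n)<(s_{k+1}-s_{k+2})/5<0$ for $k\le n-3$.

All correlations are nonnegative, since $\sum_{l<n}s_l\le4s_{n-1}/3\le\tau$. Hence $\gamma_n=n$ and $s_{n-1}/10\le e_n\le\omega(e_{n-1})$. If $e_n\le\delta$, then $s_n\ge40e_n\ge4s_{n-1}$, which completes the induction.

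Since $\omega(0^+)=0$, any prescribed number of initial excesses are at most $\delta$ when $e_0$ is small enough. □

**Remark 5.** Suppose that $\alpha=1$, $\tau>0$ and $\omega(e)/e\to\kappa<\infty$. By (20), every run with $\|v\|\le\tau\sqrt{\max(1,\kappa)}$ stops. This constant is exact. Indeed, apply Lemma 4 with equality in (18), with $\mu$ slightly below $1/\max(1,\kappa)$ and with $e_0$ small.

## 7. Conclusion and perspectives

Zeng and Malgouyres suggested that the decay of the coordinates is governed by the behavior of $\theta$ near its zero set. For odd functions, Table 2 makes this exact.

1. Without a threshold, the approximation converges, but the coordinates may diverge or take arbitrary values, even on an incoherent tight frame.
2. With a threshold and $\alpha<1$, the exponent in their $l^1$ bound cannot be lowered unless $\theta$ has a gap.
3. With a threshold and $\alpha=1$, an integral of the profile decides membership in $l^p$ for $p<1$. The slope at the threshold decides termination, and the jump decides uniform termination.

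The following questions remain.

- Our dictionaries are built for the purpose. We do not know whether coordinates can diverge for Gabor frames or translation-invariant wavelet frames.
- Theorem 2 contains a small factor $b$ that depends on the run. We do not know whether a sparse datum on such a frame can give $b=0$ for all runs.
- For shrinkage functions that are not odd, the two ends of the zero set can behave differently. We have not classified these functions.

## Appendix A

### A.1. Proof of Lemma 1

We work in an infinite-dimensional Hilbert space. A vector or subspace is called *new* if it is chosen orthogonal to everything chosen before it. We build orthonormal systems $\mathcal A_k$ and $\mathcal B_k$ which together form a basis $(\psi_i)_{i\in I_k}$ of a finite-dimensional space $V_k$. Atoms are numbered in order of creation.

Start with $\mathcal A_0=\{\psi_0\}$, $\mathcal B_0=\emptyset$ and $\eta_0=1$. Suppose that stage $k-1$ is complete. By equivalence of norms, choose $L_{k-1}\ge1$ such that

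$$\|\xi^{k-1}(g)\|_1\le L_{k-1}\max_{j\in I_{k-1}}|\langle g,\psi_j\rangle|\qquad\text{for all }g.$$

This gives (3) and defines the numbers $\varepsilon_{k,j}$.

Choose new orthonormal vectors $w_{k,j}$, $j\in I_{k-1}$, with span $W_k$. Define a linear bijection $S:V_{k-1}\to W_k$ by $S\psi_j=\varepsilon_{k,j}w_{k,j}$. Then $\|S\|\le\varepsilon_kL_{k-1}=2^{-k}$.

Let $Y_{\mathcal A}$ and $Y_{\mathcal B}$ be the orthogonal complements of $\mathcal A_{k-1}$ and $\mathcal B_{k-1}$ in $V_{k-1}$. The spans of the two systems are complementary subspaces of $V_{k-1}$. Hence so are $Y_{\mathcal A}$ and $Y_{\mathcal B}$.

Choose an integer $m\ge2$ such that $\eta_k:=m^{-1/2}\le\min(\mu,\varepsilon_k^3,\eta_{k-1})$. Take an orthonormal basis of $(\mathrm{Id}-S)Y_{\mathcal A}$. For each vector $x$ of this basis, choose a new space $F_x$ of dimension $m-1$. Then choose an orthonormal basis of $\mathbb Rx\oplus F_x$ all of whose vectors have inner product $\eta_k$ with $x$. Adding all these vectors to $\mathcal A_{k-1}$ gives an orthonormal system $\mathcal A_k$. Construct $\mathcal B_k$ in the same way from $(\mathrm{Id}-S)Y_{\mathcal B}$, with further new spaces. Let $F$ be the sum of all the spaces $F_x$ of this stage.

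The added atoms span $(\mathrm{Id}-S)V_{k-1}\oplus F$. Together with the earlier atoms they span

$$V_k=V_{k-1}\oplus W_k\oplus F.$$

There are $(m+1)\dim V_{k-1}=\dim V_k$ atoms in total, so they form a basis.

Both $F$ and $(\mathrm{Id}-S)V_{k-1}$ lie in the span of the added atoms, and

$$\varepsilon_{k,j}w_{k,j}=\psi_j-(\mathrm{Id}-S)\psi_j .$$

This gives (4).

The projection of an added atom onto $V_{k-1}\oplus W_k$ is $\eta_kx$, which gives (5). Its inner product with an earlier atom is at most $\eta_k$ in absolute value. Its inner product with an atom just added to the other system is at most $\eta_k^2$ in absolute value. So the coherence is at most $\mu$.

Finally, let $\mathcal H$ be the closure of $\bigcup_kV_k$, which is isometric to $l^2$. If $h\in V_{k-1}$ has orthogonal projection $y$ onto $Y_{\mathcal A}$, then

$$h-Sy=(h-y)+(y-Sy)\in\operatorname{span}\mathcal A_k,\qquad\|Sy\|\le2^{-k}\|h\|.$$

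Letting $k\to\infty$ shows that $\bigcup_k\mathcal A_k$ is complete in $\mathcal H$. The same argument applies to $\bigcup_k\mathcal B_k$. □
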